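# The Cost of Following the Log-Barrier Path on Degenerate Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case exponent for the number of function evaluations that a barrier method needs near a degenerate solution of a nonlinear program. The data have Hölder continuous Hessians with exponent $\alpha\in(0,1]$, the Mangasarian-Fromovitz constraint qualification and quadratic growth hold, and the method must satisfy the perturbed optimality conditions for barrier parameter $\mu$ to relative accuracy $\mu^\nu$. From a nearby starting point, a method that minimizes nonconvex models exactly needs $O(\log\log(1/\mu))$ evaluations if $\nu\le\alpha/2$. Otherwise it needs $O(\mu^{-\kappa^*})$, where $\kappa^*=(\nu-\alpha/2)(2+\alpha)/(1+\alpha)$, and no deterministic or randomized algorithm achieves a smaller exponent in all dimensions. The lower bound holds on fixed bound-constrained problems with a single KKT point, at which second-order sufficiency holds and only strict complementarity fails. On these problems, barrier methods with $\nu>\alpha/2$ converge sublinearly, although gradient projection converges linearly. We also exhibit a $C^\infty$ problem of this kind that has no continuous central path.

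## 1. Introduction

Our subject is the problem

$$\min f(x)\qquad\text{subject to}\qquad c(x)\ge0,\tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$ have Hölder continuous Hessians with exponent $\alpha\in(0,1]$, together with its barrier function

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x).\tag{1.2}$$

A barrier method finds nearly stationary points of $P(\cdot;\mu)$ for values of $\mu$ that tend to zero. With $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$, we call a strictly feasible point $x$ *$\epsilon$-central for $\mu$* if some $\lambda$ satisfies

$$\|\mathcal L_x(x,\lambda)\|\le\epsilon\sqrt\mu,\qquad|\lambda_ic_i(x)-\mu|\le\epsilon\mu,\quad i=1,\dots,m.\tag{1.3}$$

In particular, a point that passes the gradient test $\|P_x(x;\mu)\|\le\mu^{1/2+\nu}$ is $\mu^\nu$-central.

Wright and Orban [23] studied the minimizers of (1.2) near a solution $x^*$ that satisfies the Mangasarian-Fromovitz constraint qualification and a second-order sufficient condition. Under strict complementarity, they obtained a unique smooth path. Without it, they proved that the minimizers lie at distance $\Theta(\sqrt\mu)$ from $x^*$, which explains the scaling in (1.3). For this case they left open both the uniqueness of the minimizers and the convergence rate of barrier methods.

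In this paper we show that the rate can be sublinear, and we find the exact threshold and exponent. Suppose that a method must produce $\mu^\nu$-central points, where $\nu>0$, and set

$$\kappa^*=\Big(\nu-\frac\alpha2\Big)\frac{2+\alpha}{1+\alpha}.\tag{1.4}$$

Our main result, Theorem 5.1, says that for every $\kappa\in(0,\kappa^*)$ and every algorithm, there is a fixed problem on which more than $\mu^{-\kappa}$ evaluations are needed, for all small $\mu$. The problem has bound constraints only and satisfies the second-order condition of [23]. Its dimension depends on $\alpha,\nu,\kappa$ but not on $\mu$. The algorithm may use any inner solver, any extrapolation, any schedule for $\mu$, and derivatives of all orders. It may even be told $x^*$.

For example, the test $\|P_x\|\le\mu$ can cost nearly $1/\mu$ evaluations when $\alpha$ is small. With Lipschitz Hessians, the test $\|P_x\|\le\mu^{1+\beta}$, $\beta>0$, can cost nearly $\mu^{-3\beta/2}$.

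Theorem 5.2 gives the same bound for a test that ignores complementarity and asks instead for a nearly minimal barrier value. Its examples satisfy strict complementarity and quadratic growth, but have redundant constraints. In Section 6 we show that under the constraint qualification and quadratic growth alone, $O(\mu^{-\kappa^*})$ evaluations suffice locally when $\kappa^*>0$, and $O(\log\log(1/\mu))$ suffice otherwise. These upper bounds count evaluations only, not the work of minimizing the models. Section 3 shows that the minimizers need not be unique and need not contain a continuous path.

The local theory of (1.2) goes back to Fiacco and McCormick [11]. Superlinear convergence at nondegenerate solutions is analyzed by Wright [22] and by Gould, Orban, Sartenaer, and Toint [13]. Okuno [20] extends the strictly complementary part of [23] to semidefinite constraints, and Basu and Mohammad-Nezhad [5] study central paths for polynomial and definable data. For monotone linear complementarity problems, Monteiro and Wright [18] show that the loss of strict complementarity restricts a class of interior methods to a linear rate. Gilbert, Gonzaga, and Karas [12] construct badly behaved central paths for convex problems, and Allamigeon et al. [2] give lower bounds for linear programs that grow with the dimension. Hinder and Ye [14] prove global upper bounds, polynomial in $1/\mu$, for a nonconvex barrier method.

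The factor $(2+\alpha)/(1+\alpha)$ in (1.4) is the exponent known from the *global* complexity of unconstrained nonconvex optimization; see Nesterov and Polyak [19] and Cartis, Gould, and Toint [9]. The lower bounds of Carmon et al. [8] for that problem need a dimension that grows with the accuracy, so they cannot give a rate on a fixed problem. The fixed-dimension bounds of Vavasis [21], Bubeck and Mikulincer [7], and Hollender and Zampetakis [15] have smaller exponents. In Section 4 we therefore construct functions that approach the full exponent in fixed dimension. The idea of a hidden descent path, and the way we bound an algorithm's progress along it, come from these papers and from Aldous [1].

We close with a discussion of the cases that our bounds do not cover.

## 2. Assumptions, Notation, and Basic Results

### 2.1. Assumptions

Let $x^*$ be a local solution of (1.1). The *Mangasarian-Fromovitz constraint qualification (MFCQ)* asks for a vector $\bar d$ with $\nabla c_i(x^*)^T\bar d>0$ for every active index $i$. *Quadratic growth* means that for some $\eta>0$,

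$$f(x)-f(x^*)\ge\eta\|x-x^*\|^2\quad\text{for all feasible }x\text{ near }x^*.\tag{2.1}$$

The second-order condition of [23] is

$$d^T\mathcal L_{xx}(x^*,\lambda^*)d>0\tag{2.2}$$

for every KKT multiplier $\lambda^*$ and every $d\ne0$ with $\nabla f(x^*)^Td=0$ and $\nabla c_i(x^*)^Td\ge0$ for all active $i$. Under MFCQ it implies (2.1); see [6]. *Strict complementarity* holds if some multiplier is positive on all active indices.

### 2.2. Notation

Throughout, $p=2+\alpha$, and $e$ is the vector of ones. The symbols $O,o,\Omega,\Theta$ have their usual meanings. We write $[h]_\alpha$ for the Hölder constant of $\nabla^2h$, and $\|h\|_{2,\alpha}$ for the sum of $[h]_\alpha$ and the supremum norms of $h$, $\nabla h$, and $\nabla^2h$. By treating distances below and above $r$ separately, we have

$$\|D^2h\|\le Ar^\alpha\ \text{ and }\ \|D^3h\|\le Ar^{\alpha-1}\quad\Rightarrow\quad[h]_\alpha\le2A.\tag{2.3}$$

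In any dimension, $\chi$ denotes a fixed smooth radial function that equals 1 for $\|v\|\le1$, vanishes for $\|v\|\ge2$, and has negative radial derivative in between. Since $\chi\ge0$ and its Hessian is bounded, $\|\nabla\chi\|=O(\sqrt\chi)$.

An *algorithm* generates points $x^1,x^2,\dots$. Each point is a measurable function of a random seed and of the values and all existing derivatives of the data at the earlier points. Each point counts as one *evaluation*, and any point that the algorithm reports is included in the sequence.

### 2.3. Basic Results

Most of our examples have the form

$$\min f(x)\quad\text{subject to}\quad x\ge0,\tag{2.4}$$

with $f$ in the class $\mathcal F$ of $C^2$ functions that satisfy

$$f(0)=0,\quad\nabla f(0)=0,\quad\|\nabla^2f\|\le42,\quad x^T\nabla f(x)\ge\|x\|^2/20\ \text{ for }x\ge0.$$

The only KKT point is then $x^*=0$. The active gradients are independent, (2.2) holds, and the multiplier is zero.

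Such problems are easy to solve. On the orthant, $\|x\|^2/40\le f(x)\le21\|x\|^2$. The gradient projection step $x^+$ minimizes the upper bound $f(x)+\nabla f(x)^T(y-x)+21\|y-x\|^2$ over $y\ge0$. Comparison with $y=(1-1/840)x$ gives $f(x^+)\le(1-840^{-2})f(x)$, whatever the dimension.

**Lemma 2.1.** *Let $f\in\mathcal F$ and $\epsilon\le1/2$, and let $x=td$ be $\epsilon$-central for $\mu=t^2$ in (2.4). Then, with constants that depend only on $n$,*

$$d_i=\Theta(1),\qquad t^{-1}\partial_if(td)-1/d_i=O(\epsilon),\qquad i=1,\dots,n.$$

*Proof.* Put $g=\nabla f(td)/t$. From (1.3), $|d_ig_i-1|\le\epsilon(1+d_i)$. Summation gives $\|d\|^2/20\le2n+\sqrt n\|d\|$, so $d$ and $g$ are bounded. The same inequality gives $d_i(|g_i|+1)\ge1/2$, so $d_i$ is bounded away from zero. Division by $d_i$ completes the proof. ∎

## 3. Geometry of the Barrier Function without Strict Complementarity

### 3.1. Motivation

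Take $f(x)=\frac12(x_1+x_2-3x_3)^2+x_1x_2+\frac12x_3^2$ in (2.4). This form is positive on the orthant away from the origin, so (2.2) holds. The barrier function is

$$\tfrac12(x_1+x_2-3x_3)^2+\big[x_1x_2-\mu\log(x_1x_2)\big]+\big[\tfrac12x_3^2-\mu\log x_3\big].$$

It is minimized exactly when $x_3=\sqrt\mu$, $x_1x_2=\mu$, and $x_1+x_2=3\sqrt\mu$. There are two such points for every $\mu$.

For quadratic forms, the stationary points of $P$ are the diagonal scalings studied by Marshall and Olkin [17] and by Johnson and Reams [16]. The feature we need is that the product $x_1x_2$ makes the barrier constant along a hyperbola. We now chain such pairs together. Fearnley et al. [10] use similar pairs, without a barrier, to simulate circuits.

### 3.2. A Flat Valley

For variables $v_j,v_j',w_j$, $j=1,\dots,J$, write $a_j=v_j-v_j'$, $s_j=v_j+v_j'$, and $a_{J+1}=0$. Define

$$b_j=2s_j-4w_j-a_{j+1},\qquad g_J=\sum_{j=1}^J\Big(v_jv_j'+\tfrac12w_j^2+\tfrac12b_j^2\Big).$$

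The next lemma shows that the barrier function of $g_J$ offers almost no resistance to a force $b_0$ applied to $a_1$, as long as $a_1$ is small.

**Lemma 3.1.** *Let $b_0\in\mathbf R$. Suppose that every partial derivative of $g_J(d)-\sum_i\log d_i-b_0a_1$ has magnitude at most $\epsilon$ at the point $d=(v,v',w)>0$.*

*(i) If $\epsilon=b_0=0$, then $d=e$.*

*(ii) If $|b_0|>2^{J+1}\epsilon$, then $b_0a_1>0$ and $|b_0|\le2^{J+1}|a_1|^{2^J}$.*

*Proof.* The partial derivatives are

$$v_j'+2b_j-b_{j-1}-1/v_j,\qquad v_j+2b_j+b_{j-1}-1/v_j',\qquad w_j-4b_j-1/w_j.$$

Combining the first two with weights $(v_j,-v_j')$ and then with weights $(1,1)$, we find

$$|b_{j-1}-2b_ja_j/s_j|\le\epsilon,\qquad\big|s_j\big(1-1/(v_jv_j')\big)+4b_j\big|\le2\epsilon.\tag{3.1}$$

If $b_j>\epsilon$, it follows that $v_jv_j'<1$ and $w_j>1$. Both inequalities are reversed if $b_j<-\epsilon$. Put $S(a)=2\sqrt{a^2+4}-4$, so that $0\le S(a)\le a^2$. Since $s_j^2=a_j^2+4v_jv_j'$, we have

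$$b_j>\epsilon\ \Rightarrow\ a_{j+1}+b_j<S(a_j),\qquad b_j<-\epsilon\ \Rightarrow\ a_{j+1}+b_j>S(a_j).\tag{3.2}$$

No index $j\ge1$ has $b_j<-\epsilon$ in case (i), and we check below that the same argument applies in case (ii). Take the last such index. By (3.2), $a_{j+1}>0$, so $j<J$, and (3.1) gives $b_{j+1}<0$. When $\epsilon=0$ this is a contradiction.

To finish (i), suppose that $j$ is the first index with $b_j>0$. Then $a_j=0$ by (3.1), and $a_{j+1}<0$ by (3.2). Hence $j<J$ and $b_{j+1}<0$, which is impossible. So all $b_j$ vanish, $v_jv_j'=w_j=1$, and $a_{j+1}=S(a_j)$. Since $a_{J+1}=0$, every $a_j$ is zero and $d=e$.

In case (ii), (3.1) gives $|b_{j-1}|+\epsilon\le2(|b_j|+\epsilon)$, so

$$|b_j|+\epsilon\ge2^{-J}|b_0|>2\epsilon,\qquad j=0,\dots,J.$$

Thus $b_j<0$ implies $b_j<-\epsilon$, and the argument above shows that $b_j>\epsilon$ for all $j\ge1$. By (3.1), $b_0a_1>0$ and $a_2,\dots,a_J>0$. By (3.2), $a_{j+1}<a_j^2$ and $b_J<a_J^2$. Therefore $2^{-J}|b_0|\le2b_J\le2|a_1|^{2^J}$. ∎

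**Lemma 3.2.** *Let $f_0$ be the sum of $\frac12z^2$ and any number of copies of $g_J$, all in separate variables. Let $\psi\in C^2$ vanish at the origin with its first two derivatives, and let $\|\nabla^2\psi\|\le1/180$. Then $f=f_0+\psi\in\mathcal F$, and its $\epsilon$-central points satisfy $x/\sqrt\mu\to e$ as $\mu,\epsilon\to0$.*

*Proof.* Consider one copy, with variables $x=(v,v',w)$. On the orthant, $|a_j|\le s_j$, so $2\|s\|\le\|b\|+4\|w\|+\|s\|$. Hence

$$\|x\|^2\le\|s\|^2+\|w\|^2\le18(\|b\|^2+\|w\|^2)\le36g_J(x).$$

Also $\|b\|^2\le(\sqrt{24}+\sqrt2)^2\|x\|^2\le40\|x\|^2$ for every $x$. So $Q=\nabla^2f_0$ satisfies $\|Q\|\le41$, and $x^TQx\ge\|x\|^2/18$ on the orthant. It follows that $f\in\mathcal F$. By Lemma 2.1, every limit point $d$ of $x/\sqrt\mu$ is a positive solution of $(Qd)_i=1/d_i$. By Lemma 3.1(i), $d=e$. ∎

### 3.3. Nonexistence of the Central Path

Let $r_j=2^{-j}$. Fix a smooth function $\zeta(u,z)$ with compact support in $\{1/2<z<2\}$ that equals 1 when $\|u\|\le1$ and $2/3\le z\le3/2$. Put $\zeta_j(u,z)=\zeta(u/r_j,z/r_j)$. Functions $\zeta_j$ whose indices have the same parity have disjoint supports.

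**Theorem 3.1.** *There is a $C^\infty$ function $f\in\mathcal F$ of four variables for which no continuous map $\mu\mapsto x(\mu)$, on any interval $(0,\bar\mu)$, consists of stationary points of $P(\cdot;\mu)$.*

*Proof.* Let $u=v_1-v_1'$ and $\rho_j=2^{-j^2}$. Define

$$f=g_1+\tfrac12z^2-\frac1{26}\sum_{j\ge j_0,\ j\text{ even}}\zeta_j(u,z)\Big[\tfrac12\rho_j^2u^2+4\rho_j^3(z-r_j)u\Big].$$

The series converges uniformly with all its derivatives, and Lemma 3.2 applies if $j_0$ is large.

Let $x=td$ be stationary for $\mu=t^2$, where $3/4\le t/r_j\le4/3$ and $j$ is large and even. Then $d=e+o(1)$, so $\zeta_j=1$ near $x$. The equations in the proof of Lemma 3.1 hold with $\epsilon=0$, $a_1=u/t$, and

$$26b_0=\rho_j^2a_1+4\rho_j^3\big(1-r_j/t+o(1)\big).$$

Up to a factor $1+o(1)$ in each term, they give $v_1v_1'-1=-2b_1$, $w_1-1=2b_1$, and $s_1-2=a_1^2/4-2b_1$. Since $b_1=2s_1-4w_1$, we get $26b_1=(1+o(1))a_1^2$. By (3.1), $26b_0=(1+o(1))a_1^3$. Thus $\xi=a_1/\rho_j$ satisfies

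$$(1+o(1))\xi^3-\xi=4(1-r_j/t)+o(1).$$

As $t$ crosses the interval, $4(1-r_j/t)$ increases from $-4/3$ to $1$. So $\xi$ starts below $-1/2$ and ends above $1/2$. A continuous path would pass $\xi=-1/2$ and later $\xi=1/2$. The left side is then $3/8+o(1)$ and later $-3/8+o(1)$, a contradiction. ∎

## 4. Hiding a Stationary Point in Fixed Dimension

### 4.1. Motivation

We shall place in the flat valley a function whose stationary points are hard to find. The usual device is a trench of small slope $\sigma$. A trench of length $1/\sigma$ has depth of order one, so smoothness forces it to be wide, and it can be followed in about $1/\sigma$ steps.

To force shorter steps, we divide the depth among $L$ levels. Coarse levels hold most of it, in wide pits that are seldom replaced. Fine levels hold little, in narrow pits that are replaced often. The position of a new coarse pit is revealed only from inside a pit of the next finer level.

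### 4.2. Construction

Fix $\gamma\in(0,p/(p-1))$. The numbers $e_1=0$, $e_{i+1}=(1+e_i)/p$ increase to $1/(p-1)$. We can therefore fix integers $L\ge2$ and $N\ge16$ with

$$N(1+e_L)-1>\gamma(N+16).\tag{4.1}$$

For a large parameter $K$, put

$$\sigma=K^{-N},\qquad R_i=\sigma^{e_i},\qquad\ell_i=KR_i.$$

Then $R_1=1$, $\sigma R_i=R_{i+1}^p$, $\sigma R_L\le R_L^p$, and $\ell_{i+1}=o(\ell_i)$. In this section, order notation refers to $K\to\infty$, with constants that depend only on $p,L,N$.

*The clock.* Fix a smooth function $h$ with $0\le h'\le1$, $h(a)=a$ for $a\le1$, and $h(a)=3/2$ for $a\ge2$. Define a curve in $\mathbf R\times\mathbf C^{N+1}=\mathbf R^{2N+3}$ by

$$Z(a)=\Big(Z_0(a),\ \big(\exp(\mathrm i(a-h(a))/K^l)-1\big)_{l=0}^N\Big),\qquad Z_0(a)=h(a)+\sigma a.$$

Its derivatives of each positive order are $O(1)$, and

$$\|Z(a)-Z(a')\|\ge\tfrac14\min(|a-a'|,1/K).\tag{4.2}$$

To see this, let $\Delta$ be the absolute change in $a-h(a)$. If $\Delta\le|a-a'|/2$ or $\Delta\ge K^N$, use the coordinate $Z_0$. Otherwise use the smallest $l\ge0$ with $\Delta\le K^l$.

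Let $\xi=(\xi_0,z)$ lie within $3K^{-2}$ of the curve. By (4.2), $\|Z'\|\ge1/4$, and the parameters $a$ with $\|\xi-Z(a)\|\le3K^{-2}$ lie in an interval of length $O(K^{-2})$. On that interval $\|\xi-Z(a)\|^2$ is strongly convex. So the nearest parameter $a(\xi)$ is unique. By the implicit function theorem it is smooth, with derivatives of size $O(1)$, and $Z'(a)^T\nabla a=1+o(1)$.

Put $\theta(\xi)=\chi\big(K^2(\xi-Z(a(\xi)))\big)$, extended by zero. Since $\theta$ depends only on the distance to the curve,

$$Z'(a)^T\nabla\theta=0,\qquad\|\nabla\theta\|=O(K^2\sqrt\theta),\qquad\|\nabla\theta\|=\Omega(K^2)\ \text{ if }\tfrac1{16}\le\theta\le\tfrac34.\tag{4.3}$$

*Stages and keys.* Fix smooth functions $\vartheta,\beta,\beta^+:\mathbf R\to[0,1]$ such that

- $\vartheta$ is nondecreasing, with $\vartheta=0$ on $(-\infty,-0.2]$ and $\vartheta=1$ on $[-0.1,\infty)$;
- $\beta=1$ on $[-0.2,0.9]$, and its support is $[-0.3,1]$;
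- $\beta^+=1$ on $[-0.2,0.1]$, and its support is $[-0.3,0.2]$.

Let $\varphi(\tau)=\vartheta(\tau)-\vartheta(\tau-1)$. A *stage* is a pair $\omega=(i,s)$ with level $i\in\{1,\dots,L\}$ and $s\in\mathbf Z$. We write $\varphi_\omega,\beta_\omega,\beta_\omega^+$ for the values of $\varphi,\beta,\beta^+$ at $a/\ell_i-s$, except that $\beta^+_\omega=\beta_\omega$ on level $L$. Note that $\sum_s\varphi_{i,s}=1$.

Each level has two blocks of variables $y_{i,0},y_{i,1}\in\mathbf R^{2N}$, and stage $\omega$ uses $y_\omega=y_{i,s\bmod2}$. Stages that use the same block have disjoint supports of $\beta_\omega$.

Each stage also has a *key* $\pi_\omega\in\mathbf R^{2N}$. The keys are independent and uniform in the balls $\|\pi_\omega\|\le R_i$, except that $\pi_{1,0}=0$. Define

$$\chi_\omega=\chi\Big(\frac{K(y_\omega-\pi_\omega)}{R_i}\Big),\qquad\tilde\chi_\omega=\chi\Big(\frac{K(y_\omega-\pi_\omega)}{2R_i}\Big),$$

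$$G_i=\sigma R_i\sum_{\omega\text{ on level }i}\beta_\omega\exp\big(-\|y_\omega-\pi_\omega\|^2/R_i^2\big),\qquad G_0=0.$$

Here $\chi_\omega$ is a pit around the key, and $G_i$ draws the blocks of level $i$ toward their current keys.

*Depths.* Let $t_\omega=s\ell_i$ for $i<L$, and $t_\omega=a$ for $i=L$. The function $F_i(a)=\sum_s\varphi_{i,s}t_{i,s}$ is nondecreasing and satisfies $|F_i(a)-a|\le\ell_i$. Moreover $F_L(a)=a$. Fix a smooth nondecreasing $M_0$ with $M_0=0$ for $a\le-2$ and $M_0=4h+5$ for $a\ge-1$. Put

$$M_\omega=M_0+4\sigma t_\omega\quad(i=1),\qquad M_\omega=4\sigma(t_\omega-F_{i-1}+2\ell_{i-1})\quad(i\ge2).$$

Only the values $-7\le a\le7/\sigma$ will matter. For these, $M_\omega\ge0$ on the support of $\varphi_\omega$. By telescoping,

$$\frac d{da}\sum_\omega\varphi_\omega M_\omega=4Z_0'(a)\qquad\text{for }a\ge-1.\tag{4.4}$$

*The function.* For $q=(\xi,y)$, define

$$U(a,y)=\sum_{\omega=(i,s)}\varphi_\omega\chi_\omega(M_\omega+G_{i-1})+G_L\sum_\omega\beta_\omega^+\tilde\chi_\omega,\tag{4.5}$$

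$$V(q)=\tfrac12\xi_0^2+B(\xi_0)\rho+\sigma K^{-6}\sum_{i=1}^L\frac{\|y_{i,0}\|^2+\|y_{i,1}\|^2}{R_i}-\chi(\xi_0/3)\,\theta(\xi)\,U(a(\xi),y),\tag{4.6}$$

where $\rho=(K^{-4}+\|z\|^2+\|y_{1,0}\|^2)^{1/2}$ and $B$ is chosen as follows.

Take a constant $R_0\ge2$ such that the support of $\chi(\xi_0/3)\theta$ lies in $\{\|\xi\|<R_0\}$. Take a constant $R$ such that $\|q\|\ge R$ forces $\|\xi\|\ge R_0$ or some block to have norm at least 1. Let $B$ be smooth and nonincreasing, equal to a positive constant for $\xi_0\le1/2$ and to zero for $\xi_0\ge3/4$. Scale it so that $|B'|\rho\le1/8$ when $\|q\|\le2R$.

Finally, fix a smooth radial nondecreasing function $H$ that vanishes for $\|q\|\le R$ and equals $\|q\|^2$ for $\|q\|\ge2R$. Set

$$\tilde V(q)=\chi\Big(\frac q{2R}\Big)V(q)+K^8H(q),\qquad W(q)=\frac{\tilde V(8Rq)}{64R^2K^8}.$$

These are $C^\infty$ functions of $n_0=2N+3+4LN$ variables.

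### 4.3. Smoothness and Stationary Points

**Lemma 4.1.** *For large $K$, we have $W(q)=\|q\|^2$ when $\|q\|\ge1/2$, and $|W(q)|\le1/2$ otherwise. Moreover $\big\|W-\|\cdot\|^2\big\|_{2,\alpha}=O(1)$.*

*Proof.* Split the last term of (4.6) into parts $V_1,\dots,V_L$ according to the level in the first sum of (4.5), and assign the second sum to $V_L$. Only $O(1)$ summands are nonzero at any point. Those in $V_i$ have size $O(KR_i^p)$, because $\sigma\ell_{i-1}=KR_i^p$ for $i\ge2$ and $\sigma R_L\le R_L^p$. Each differentiation multiplies the bound by $O(K^2/R_i)$. Hence

$$\|D^kV_i\|=O(K^7R_i^{p-k}),\qquad k=0,1,2,3.\tag{4.7}$$

The other terms of $V$ have derivatives of orders up to three of size $O(K^4)$ on bounded sets. By (2.3), $\|\chi(\cdot/2R)V\|_{2,\alpha}=O(K^7)$. The claims now follow from the definition of $W$. ∎

Since $R_2^{p-1}\le\sigma^{1/2}\le K^{-8}$, (4.7) also shows that $\nabla V_i=o(1)$ for $i\ge2$. The same estimates give $|U|+|U_a|=O(1)$, where $U_a=\partial U/\partial a$.

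We say that $q$ *hits* the stage $\omega$ if $\xi$ is within $2K^{-2}$ of the curve, $a(\xi)$ lies in the support of $\beta_\omega$, and $\|y_\omega-\pi_\omega\|\le4R_i/K$. If $q$ does not hit $\omega$, all terms of $V$ with a factor $\chi_\omega$ or $\tilde\chi_\omega$ vanish near $q$.

**Lemma 4.2.** *For large $K$, every $q$ with $\|\nabla\tilde V(q)\|\le\sigma K^{-7}$ hits a stage $(1,s)$ with $s\ell_1>1/(3\sigma)$.*

*Proof.* For fixed $\xi$, a block $v$ of level $i$ enters $U$ through at most one stage $\omega$. The terms of (4.5) are sums of products of nonnegative factors, each nonincreasing in $\|v-\pi_\omega\|$. So every contribution of $U$ to $\nabla_vV$ is a nonnegative multiple of $v-\pi_\omega$. Since $\|\pi_\omega\|\le R_i$,

$$v^T\nabla_vV\ge\sigma K^{-6}\|v\|\qquad\text{whenever }\|v\|\ge R_i.\tag{4.8}$$

If $\|\xi\|\ge R_0$ and $\|q\|\le2R$, then

$$\xi^T\nabla_\xi V=\xi_0^2+\xi_0B'\rho+B\|z\|^2/\rho=\Omega(1).$$

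Adding $K^8H$ preserves both inequalities, so the region $R\le\|q\|\le2R$ is excluded. For $\|q\|\ge2R$, the gradient of $K^8H$ dominates. Hence $\|q\|<R$, where $\tilde V=V$. By (4.8), each block of level $i$ has norm less than $R_i$. We distinguish three cases.

*Case 1: $\xi_0\le7/8$.* The nearby part of the curve is straight. Up to terms with gradient $o(1)$,

$$V=\tfrac12\xi_0^2+B(\xi_0)\rho-M_0(a)X,\qquad a=\frac{\xi_0}{1+\sigma},\quad X=\chi(K^2z)\chi(Ky_{1,0}).$$

Suppose first that $\xi_0\le1/2$. If $\|(z,y_{1,0})\|\ge K^{-2}$, the radial derivative in $(z,y_{1,0})$ is $\Omega(1)$. Otherwise $X=1$, and $\partial V/\partial\xi_0=\xi_0-M_0'(a)+o(1)\le-1+o(1)$.

Suppose next that $\xi_0\ge1/2$. Then $\partial V/\partial\xi_0=o(1)$ forces $1/16\le X\le1/4$. Both factors of $X$ are then at least $1/16$, and one is at most $1/2$. So $\|\nabla X\|=\Omega(K)$, and hence $\|\nabla V\|=\Omega(K)$. This case cannot occur.

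*Case 2: $7/8\le\xi_0\le2$.* Here

$$\nabla_\xi V=(\xi_0,0)-U\nabla\theta-\theta U_a\nabla a.\tag{4.9}$$

Since this vector is small, (4.3) gives $\theta=\Omega(K^{-4})$. Taking its inner product with $Z'(a)$ and using $Z_0'\ge\sigma$, we obtain

$$\theta U_a=(1+o(1))\,\xi_0Z_0'(a).\tag{4.10}$$

The derivatives $\partial G_i/\partial a$ and the products $G_L(\beta_\omega^+)'$ are $O(\sigma/K)$. Therefore

$$U_a=\sum_\omega\chi_\omega\big[\varphi_\omega'(M_\omega+G_{i-1})+\varphi_\omega M_\omega'\big]+O(\sigma/K).\tag{4.11}$$

A bracket can be positive only if $\beta_\omega^+=1$. Indeed, $\beta^+_\omega=1$ wherever $\varphi_\omega'>0$. Also, $\varphi_\omega M_\omega'>0$ occurs only on level $L$, or for $\omega=(1,0)$ with $a\le2$. By (4.10), $U_a\ge\sigma/2$. So some stage has $\chi_\omega>0$ and $\beta_\omega^+=1$. For this stage $\tilde\chi_\omega=1$, and the coefficient of $G_L$ in (4.5) is at least 1.

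Suppose that the coefficient of $G_i$ is at least 1, and let $\omega$ be a stage of level $i$ with $\beta_\omega=1$. If $\|y_\omega-\pi_\omega\|\ge R_i/K$, then $G_i$ contributes a vector of norm $\Omega(\sigma K^{-5})$ to $\nabla_{y_\omega}V$. The other contributions of $U$ point the same way, and the quadratic term contributes at most $2\sigma K^{-6}$. This contradicts the hypothesis, so $\chi_\omega=1$. It follows, for $i\ge2$, that the coefficient $\sum_s\varphi_{i,s}\chi_{i,s}$ of $G_{i-1}$ equals 1.

By induction, $\chi_\omega=1$ whenever $a$ lies in the support of $\varphi_\omega$. Hence $U\ge M_0\ge5$. Since $\sum_s\varphi_{i,s}'=0$, (4.4) and (4.11) give $U_a=(4+o(1))Z_0'$. Then (4.10) gives $\theta=\xi_0/4+o(1)$. By (4.3), the middle term of (4.9) has norm $\Omega(K^2)$, while the others are bounded. This case cannot occur either.

*Case 3: $\xi_0\ge2$.* Unless $q$ hits a stage $(1,s)$, we have $\partial V/\partial\xi_0\ge2-o(1)$. If it does, then $\sigma a(\xi)\ge1/2-o(1)$, and $s\ell_1\ge a(\xi)-K>1/(3\sigma)$. ∎

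**Theorem 4.1.** *Let $\alpha\in(0,1]$ and $0<\gamma<(2+\alpha)/(1+\alpha)$. There are a dimension $n_0$ and a constant $\gamma_0>0$ with the following property. For every small $\delta>0$ there is a random $C^\infty$ function $W$ on $\mathbf R^{n_0}$ that satisfies the conclusions of Lemma 4.1, uniformly in $\delta$, and for which any algorithm has probability $O(\delta^{\gamma_0})$ of producing a point with $\|\nabla W\|\le\delta$ within $\delta^{-\gamma}$ evaluations.*

*Proof.* Take $K=\delta^{-1/(N+16)}$. Then $\|\nabla W(q)\|\le\delta$ implies $\|\nabla\tilde V(8Rq)\|\le\sigma K^{-7}$, so we may work with $\tilde V$.

Call $T\in[0,1/(3\sigma)]$ *quiet* if the fractional part of $T/\ell_i$ lies in $[0.3,0.6]$ for every $i<L$. Since $\ell_1=o(1/\sigma)$ and $\ell_{i+1}=o(\ell_i)$, the quiet values have measure $\Omega(1/\sigma)$. They therefore contain a set of

$$\Omega\big(1/(\sigma\ell_L)\big)=\Omega\big(K^{N(1+e_L)-1}\big)$$

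values that are at least $\ell_L$ apart. By (4.1), we can select such values $T_1<\dots<T_Q$ with $Q=\lfloor\delta^{-\gamma}\rfloor\le K^{2N-1}$.

Let $\mathcal A_k=\{(i,s):s\ell_i\le T_k\}$. Form $\tilde V^k$ by replacing $\chi_\omega$ and $\tilde\chi_\omega$ with zero for all $\omega\notin\mathcal A_k$. We claim that for $k<Q$, the function $\tilde V^k$ depends only on the keys of $\mathcal A_{k+1}$. By (4.5), a stage in $\mathcal A_k$ can bring in another key in three ways.

- The stage $(i+1,s)$ brings in $\pi_{i,s'}$ only if $(s'-0.3)\ell_i\le T_k+\ell_{i+1}$. Since $T_k$ is quiet, $s'\ell_i\le T_k$.
- The stage $(i,s)$, $i<L$, brings in $\pi_{L,s'}$ only if $(s'-0.3)\ell_L\le(s+0.2)\ell_i\le T_k-0.1\ell_i$. Hence $s'\ell_L\le T_k$.
- The stage $(L,s)$ brings in $\pi_{L,s'}$ only if $s'\le s+1$. Hence $s'\ell_L\le T_{k+1}$.

This proves the claim.

Now run the algorithm with its $k$th evaluation answered from $\tilde V^k$. By induction, its $k$th point depends only on the seed and the keys of $\mathcal A_k$. At most $2L$ stages can be hit at a given $\xi$, so this point hits a stage outside $\mathcal A_k$ with probability at most $2L(4/K)^{2N}$. The probability that this happens for some $k\le Q$ is $O(1/K)$.

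If it never happens, all answers agree with those from $\tilde V$, so the run is the true run. By Lemma 4.2, none of its first $Q$ points has a small gradient. The result follows with $\gamma_0=1/(N+16)$. ∎

## 5. Lower Bounds for Barrier Methods

We now place an independent copy of $W$ at every scale around the solution. Both results in this section use the following assumption.

**Assumption 5.1.** *We have $\alpha\in(0,1]$, $\nu>\alpha/2$, and $0<\kappa<\kappa^*$.*

Choose $\tau>0$ and $\gamma\in(0,p/(p-1))$ with $\gamma(2\nu-\alpha-3\tau)>2\kappa$. Given a geometric sequence $r_j\downarrow0$, let $W_j$, $j\ge j_0$, be independent functions from Theorem 4.1 with

$$\delta_j=r_j^{2\nu-\alpha-3\tau}.$$

In each problem below, once the other functions are fixed, an evaluation at $x$ can be answered by one evaluation of $W_j$ at a point $q_j(x)$. Since $\sum_j\delta_j^{\gamma_0}<\infty$, Theorem 4.1 and the Borel-Cantelli lemma show that for any algorithm, almost surely,

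$$\|\nabla W_j(q_j(x^k))\|>\delta_j\qquad\text{for all large }j\text{ and all }k\le\delta_j^{-\gamma}.\tag{5.1}$$

When $\mu=\Theta(r_j^2)$ and $j$ is large, $\delta_j^{-\gamma}\ge\mu^{-\kappa}$. So it suffices to show that a point acceptable for $\mu$ satisfies $\|\nabla W_j(q_j(x))\|\le\delta_j$ for some $j$ with $\mu=\Theta(r_j^2)$.

**Theorem 5.1.** *Suppose that Assumption 5.1 holds. There are a dimension $n$ and a random function $f\in\mathcal F$ on $\mathbf R^n$, with $[f]_\alpha$ bounded by a constant, such that the following holds almost surely for any algorithm applied to (2.4). For all sufficiently small $\mu$, none of the first $\mu^{-\kappa}$ points is $\mu^\nu$-central for $\mu$.*

*Proof.* Choose $J$ with $\tau2^J\ge2\nu$. Let $f_0$ be the sum of $\frac12z^2$ and $2n_0$ copies of $g_J$. Collect the differences $v_1-v_1'$ of the copies into two vectors $u^0,u^1\in\mathbf R^{n_0}$. With $r_j$ and $\zeta_j$ as in Section 3.3, and $\rho_j=r_j^{1+\tau}$, define

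$$f=f_0+\sum_{j\ge j_0}\psi_j(u^{j\bmod2},z),\qquad\psi_j(u,z)=\rho_j^p\,\zeta_j(u,z)\,W_j(u/\rho_j).$$

Thus $q_j(x)=u^{j\bmod2}/\rho_j$.

Write $W_j=\|\cdot\|^2+E_j$, so that $\psi_j=\rho_j^\alpha\zeta_j\|u\|^2+\rho_j^p\zeta_jE_j(u/\rho_j)$. By Lemma 4.1 and $\rho_j\le r_j$, we have $[\psi_j]_\alpha=O(1)$, and $\psi_j$ and its first two derivatives are $O(r_j^\alpha)$. Each point lies in the support of at most two terms. So the series converges in $C^2$, and $[f]_\alpha=O(1)$. Lemma 3.2 applies if $j_0$ is large.

Let $x=td$ be $\mu^\nu$-central for a small $\mu=t^2$. Choose $j$ with $2^{-1/2}\le t/r_j\le2^{1/2}$, and write $u=u^{j\bmod2}$ and $q=u/\rho_j$. By Lemma 3.2, $d=e+o(1)$. Hence $\zeta_j=1$ near $x$, and no other term of the series depends on $u$ there. By Lemma 2.1, we can apply Lemma 3.1 to the copy that contains $u_i$, with

$$\epsilon=O(t^{2\nu}),\qquad a_1=u_i/t,\qquad b_0=-t^{-1}\rho_j^{1+\alpha}\,\partial_iW_j(q).$$

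If $\|q\|\ge1/2$, then $\nabla W_j(q)=2q$, so $b_0a_1\le0$. If $\|q\|\le1/2$, then $|a_1|^{2^J}=O(t^{\tau2^J})=O(t^{2\nu})$. In both cases, Lemma 3.1(ii) gives $b_0=O(t^{2\nu})$. Consequently

$$\|\nabla W_j(q)\|=O\big(r_j^{1+2\nu}\rho_j^{-1-\alpha}\big)=O\big(r_j^{2\nu-\alpha-2\tau}\big)=o(\delta_j),$$

and (5.1) completes the proof. ∎

By Lemma 2.1, it follows that a point $x^k$ that is $\mu^\nu$-central for some small $\mu$ satisfies

$$\|x^k-x^*\|=\Omega\big(k^{-1/(2\kappa)}\big).$$

The centered iterates thus converge no faster than a power of $k$. By Fubini's theorem, a single $f$ has this property simultaneously for any given countable family of algorithms.

Primal-dual methods often allow a fixed relative error in complementarity, as in [14]. The next result puts no restriction on complementarity.

**Theorem 5.2.** *Suppose that Assumption 5.1 holds, and let $\Gamma>0$. There is a random problem (1.1) of fixed dimension, with four quadratic constraints, a convex feasible set, and $[f]_\alpha$ bounded by a constant, whose solution satisfies MFCQ, strict complementarity, and (2.1), and which has the following property. For any algorithm, almost surely, for all sufficiently small $\mu$, none of the first $\mu^{-\kappa}$ points is strictly feasible with*

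$$\min_\lambda\|\mathcal L_x(x,\lambda)\|\le\mu^{1/2+\nu},\qquad P(x;\mu)\le\inf P(\cdot;\mu)+\Gamma\mu.\tag{5.2}$$

*Proof.* Put $A=\exp(\Gamma+4)$. We use the direct sum of two problems of the form

$$\min\ y+\psi(u)\quad\text{subject to}\quad y-\|u\|^2\ge0,\quad y+(A-1)\|u\|^2\ge0,\tag{5.3}$$

where $y\in\mathbf R$, $u\in\mathbf R^{n_0+1}$, $|\psi(u)|\le\|u\|^2/2$, and $\psi(u)=O(\|u\|^p)$. The second constraint is redundant, so the feasible set is convex. On that set the objective is at least $(y+\|u\|^2)/4$, which gives (2.1) at the origin. Increasing $y$ verifies MFCQ, and $(1/2,1/2)$ is a multiplier.

The conditions (5.2) imply the same conditions for each of the two problems. In the variables $s=(y-\|u\|^2)/\mu$ and $w=\|u\|^2/\mu$, the barrier function of (5.3) satisfies

$$P/\mu+2\log\mu=\Pi(s,w)+\psi/\mu,\qquad\Pi(s,w)=s+w-\log s-\log(s+Aw).$$

Since $\Pi-w/2$ has bounded sublevel sets, (5.2) bounds $w$ by a constant that depends only on $\Gamma$. Then $\psi/\mu=o(1)$, and for small $\mu$,

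$$\Pi(s,w)\le\Pi(1,1)+\Gamma+1<-1.$$

For $w\le1/A$, however, $\Pi\ge s-2\log(1+s)>-1$. So there is $\Lambda>1$, depending only on $\Gamma$, such that (5.2) implies $\Lambda^{-1/4}\le\|u\|/\sqrt\mu\le\Lambda^{1/4}$ for small $\mu$.

On the unit sphere $\|q\|^2+\xi^2=1$ in $\mathbf R^{n_0}\times\mathbf R$, define

$$Y_j(q,\xi)=\operatorname{sign}(\xi)\sqrt{1-W_j(q)}.$$

By Lemma 4.1, $Y_j=\xi$ for $\|q\|\ge1/2$, and $1/2\le1-W_j\le3/2$ elsewhere. So $Y_j$ is smooth, with uniformly bounded $C^{2,\alpha}$ norm, and its gradient on the sphere has norm $\Omega(\|\nabla W_j(q)\|)$.

Let $r_j=\Lambda^{-j}$. Let $\zeta$ be smooth, equal to 1 on $[\Lambda^{-3/4},\Lambda^{3/4}]$, and supported in $(\Lambda^{-1},\Lambda)$. Set

$$\psi(u)=\sum_jr_j^p\,\zeta(\|u\|/r_j)\,Y_j(u/\|u\|),$$

summing over even $j\ge j_0$ in the first problem and odd $j\ge j_0$ in the second. As in Theorem 5.1, $[\psi]_\alpha=O(1)$, and the bounds required of $\psi$ hold if $j_0$ is large. The point $q_j(x)$ is the $q$-component of $u/\|u\|$ in the problem that contains the index $j$ (and is arbitrary if $u=0$).

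Given a small $\mu$, choose $j$ with $\Lambda^{-1/2}\le\sqrt\mu/r_j\le\Lambda^{1/2}$. At a point that satisfies (5.2), $\zeta(\|u\|/r_j)=1$. The $u$-gradients of the constraints are parallel to $u$. So the component of $\mathcal L_u$ orthogonal to $u$ is $r_j^p/\|u\|$ times the gradient of $Y_j$, whatever $\lambda$ is. Hence $\|\nabla W_j(q_j(x))\|=O(r_j^{2\nu-\alpha})=o(\delta_j)$, and (5.1) applies. ∎

If the two redundant constraints are deleted, the solution in Theorem 5.2 satisfies linear independence, strict complementarity, and (2.2).

## 6. A Matching Upper Bound

We return to the general problem (1.1).

**Assumption 6.1.** *The Hessians of $f$ and $c$ are Hölder continuous with exponent $\alpha\in(0,1]$ near $x^*$, and MFCQ and (2.1) hold at $x^*$.*

Let $\mathcal B$ be a closed ball of radius $2\Delta$ about $x^*$ on which the Hölder condition and (2.1) hold and the inactive constraints are positive. After scaling $\bar d$ and reducing $\Delta$, we have $\nabla c_i^T\bar d\ge1$ on $\mathcal B$ for all active $i$. If $x\in\mathcal B$ and $\lambda\ge0$ has bounded inactive components, then multiplication by $\bar d$ gives

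$$\|\lambda\|=O(1+\|\mathcal L_x(x,\lambda)\|).\tag{6.1}$$

Let $\hat x(\mu)$ minimize $P(\cdot;\mu)$ over the strictly feasible part of $\mathcal B$, and let $v(\mu)$ be the minimum. The first part of the next proof adapts arguments of Anitescu [3] and of [23, Section 4].

**Lemma 6.1.** *Suppose that Assumption 6.1 holds. There is $C_0\ge1$ such that for all small $\mu$ and all strictly feasible $x\in\mathcal B$,*

$$\|x-x^*\|^2\le C_0\big(P(x;\mu)-v(\mu)+\mu\big).$$

*Proof.* Comparison with $x^*+\mu\bar d$ gives $f(\hat x)-f(x^*)=O(\mu\log(1/\mu))$, so $\hat x\to x^*$. Hence $\mathcal L_x(\hat x,\hat\lambda)=0$, where $\hat\lambda_i=\mu/c_i(\hat x)$. By (6.1), any sequence $\mu\downarrow0$ has a subsequence along which $\hat\lambda$ tends to a KKT multiplier $\lambda^*$. Along it, the products $\hat\lambda^Tc(\hat x)$, $\hat\lambda^Tc(x^*)$, and $(\lambda^*)^Tc(\hat x)$ are all $O(\mu)$.

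Put $s=\hat x-x^*$. Expanding $\mathcal L(\cdot,\lambda^*)$ about $x^*$, and $\mathcal L(\cdot,\hat\lambda)$ about $\hat x$, we obtain

$$f(\hat x)-f(x^*)=\pm\tfrac12s^T\mathcal L_{xx}(x^*,\lambda^*)s+o(\|s\|^2)+O(\mu),$$

once with each sign. Adding the two and using (2.1), we get $f(\hat x)-f(x^*)=O(\mu)$. Since the sequence was arbitrary, this holds for all small $\mu$.

Finally, the identity $2P(x;\mu)=f(x)+P(x;2\mu)$ gives

$$2\big(P(x;\mu)-v(\mu)\big)\ge2P(x;\mu)-2P(\hat x(2\mu);\mu)\ge f(x)-f(\hat x(2\mu))\ge\eta\|x-x^*\|^2-O(\mu).\qquad∎$$

Our method combines regularized Taylor models [19, 9] with quadratic models of the constraints, as used by Anitescu [4]. Let $T_h(y)$ be the quadratic Taylor polynomial of $h$ about $x$. Choose $M>0$ such that for $h=f,c_1,\dots,c_m$ and $x,y\in\mathcal B$, the errors in $T_h(y)$ and its gradient are at most $M\|y-x\|^p$ and $M\|y-x\|^{p-1}$. Let $\bar P$ be the barrier function formed from

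$$\bar f(y)=T_f(y)+2M\|y-x\|^p,\qquad\bar c_i(y)=T_{c_i}(y)-M\|y-x\|^p.$$

Any $y\in\mathcal B$ with $\bar c(y)>0$ is strictly feasible and satisfies

$$P(y;\mu)+M\|y-x\|^p\le\bar P(y;\mu).\tag{6.2}$$

A *step* replaces $x$ by a global minimizer $x^+$ of $\bar P(\cdot;\mu)$ over $\|y-x\|\le\Delta$, and sets $\lambda_i=\mu/\bar c_i(x^+)$. It costs one evaluation. For $\mu=\mu_1,\mu_2,\dots$ in turn, the method takes two steps, and then continues until (1.3) holds with $\epsilon=\mu^\nu$.

**Theorem 6.1.** *Suppose that Assumption 6.1 holds. Let $\mu_0$ be sufficiently small, let the starting point lie within $\sqrt{\mu_0}$ of $x^*$, and let $\mu_{k-1}^{p/2}\le\mu_k\le\mu_{k-1}$. Then the method takes $O(1+\mu_k^{-\kappa^*})$ steps for the parameter $\mu_k$. It ends at a $\mu_k^\nu$-central point with $P(x;\mu_k)\le v(\mu_k)+O(\mu_k^{p/2})$ and $\|x-x^*\|^2\le2C_0\mu_k$.*

*Proof.* Consider one step, with $r=\|x-x^*\|+\sqrt\mu$ small. Let $y=\hat x(\mu)+C_1r^p\bar d$. By Lemma 6.1, $\|y-x\|\le C_2r$ once $r$ is small, where $C_2$ does not depend on $C_1$. Choose $C_1=2MC_2^p$. Since $\bar c_i(y)\ge c_i(y)-2M\|y-x\|^p$, we have $\bar c_i(y)\ge c_i(\hat x)$ for active $i$. The values $\bar f(y)$ and $\bar c_i(y)$, for inactive $i$, differ from $f(\hat x)$ and $c_i(\hat x)$ by $O(r^p)$. So the step is well defined, and (6.2) and Lemma 6.1 give

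$$P(x^+;\mu)\le v(\mu)+O(r^p),\qquad\|x^+-x^*\|^2=O(r^p+\mu).\tag{6.3}$$

Let $\mu=\mu_k$, and assume inductively that $\|x-x^*\|^2\le2C_0\mu_{k-1}$. Then $r^p=O(\mu)$. By (6.3), the first step gives $\|x-x^*\|=O(\sqrt\mu)$, and the second gives

$$P(x;\mu)-v(\mu)=O(\mu^{p/2})\le\mu.$$

Since $\bar P(x;\mu)=P(x;\mu)$, each later step $s=x^+-x$ reduces $P$ by at least $M\|s\|^p$. By Lemma 6.1, all later points satisfy $\|x-x^*\|^2\le2C_0\mu$. Moreover, among the next $N$ steps there is one with $\|s\|=O(\sqrt\mu\,N^{-1/p})$.

For this step $\|s\|<\Delta$, so $\nabla\bar f(x^+)=\sum_i\lambda_i\nabla\bar c_i(x^+)$. Therefore

$$\|\mathcal L_x(x^+,\lambda)\|=O\big((1+\|\lambda\|)\|s\|^{p-1}\big),\qquad|\lambda_ic_i(x^+)-\mu|\le2M\lambda_i\|s\|^p.$$

The inactive components of $\lambda$ are $O(\mu)$, so (6.1) gives $\lambda=O(1)$. Thus (1.3) holds with $\epsilon=O(\mu^{\alpha/2}N^{-(p-1)/p})$. This is at most $\mu^\nu$ for some $N=O(1+\mu^{-\kappa^*})$. ∎

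Taking $\mu_k=\mu_{k-1}^{p/2}$ when $\kappa^*\le0$, and $\mu_k=\mu_{k-1}/2$ when $\kappa^*>0$, we obtain our final result from Theorems 5.1 and 6.1.

**Corollary 6.1.** *Suppose that Assumption 6.1 holds, and start as in Theorem 6.1. The number of evaluations needed to find a point that is $\tilde\mu^\nu$-central for some $\tilde\mu\le\mu$ is*

$$O(\log\log(1/\mu))\quad\text{if }\nu\le\alpha/2,\qquad O(\mu^{-\kappa^*})\quad\text{if }\nu>\alpha/2.$$

*In the second case, no algorithm achieves a fixed exponent $\kappa<\kappa^*$ on all such problems, even if they have bound constraints only and satisfy (2.2).*

## 7. Discussion

At a degenerate solution, the inner stopping test can decide between superlinear and sublinear convergence. With Lipschitz Hessians, the dividing line is $\nu=1/2$, which corresponds to a dual residual of order $\mu$. The problems in Theorem 5.1 are themselves easy, so the cost comes entirely from the demand for accurate centering.

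The results have several limits. The dimension in our examples grows as $\kappa$ approaches $\kappa^*$, and we do not know the exact exponent in any given dimension. The examples are not analytic, so the lower bounds say nothing about polynomial data. Theorem 5.1 requires accurate complementarity. Theorem 5.2 does not, but its examples violate (2.2). Neither result contradicts the rapid convergence anticipated in [23] for problems that satisfy MFCQ, (2.2), and strict complementarity together.

On the positive side, Theorem 6.1 attains the test (1.3), not the stronger test on $\|P_x\|$, and it relies on global minimization of a nonconvex model. We leave open whether Newton's method with a line search or trust region can match its evaluation count.
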